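# A Short Proof of the Two-Thirds Approximation for Parallel-Block Construction with Two Cores and Lengths 1 and 2

Claude

*Autonomous unpublished manuscript*

## Abstract

A block builder with several cores must choose transactions and schedule them within a runtime budget, never running two conflicting transactions at once. Karmegam, Popa, Kiffer, and Fernández Anta proved that this *Parallel-Block Construction* problem has a polynomial-time $(2/3-\delta)$-approximation, for every fixed $\delta>0$, when there are two cores and all transaction lengths are 1 or 2. Their algorithm uses only schedules made of independent rounds, and the core of their analysis is that such schedules retain two thirds of the optimal reward.

We prove their theorem, for the same algorithm and under the same hypotheses, by a single step: sort the transactions of an optimal schedule by their midpoints and delete every third one. No case analysis or iterative realignment is needed.

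As a supplement, we show that in this setting the best schedule made of rounds can be found exactly in polynomial time, using only ordinary weighted matching. This removes both the approximation scheme for budgeted matching and the loss $\delta$, although the polynomial has high degree.

**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis; Theory of computation → Scheduling algorithms

**Keywords and phrases** Block Construction, Scheduling with Conflicts, Shifting Technique, Matching

## 1 Introduction

Two blockchain transactions can run side by side only if neither writes to state that the other uses. The value that fits in a block therefore depends on both the choice of transactions and their arrangement on the cores. The Parallel-Block Construction (PBC) problem [9, 10] asks for the best choice and arrangement together.

With two cores and unit lengths, a schedule is essentially a list of pairs and singletons, and matching algorithms apply. Once length 2 is allowed, a transaction can overlap two others in succession, and these overlaps can form arbitrarily long chains. This note shows how to break all such chains at once.

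### 1.1 Problem Overview

We consider two cores, lengths in $\{1,2\}$, arbitrary conflicts, and arbitrary nonnegative rewards. Our subject is the concluding theorem of Karmegam et al. [10, Theorem 19], which has the most involved proof in that paper. Their other results follow from standard greedy and reduction arguments, and we do not revisit them.

The algorithm in that theorem restricts attention to *non-overlap* schedules, which run one transaction or one pair at a time. It finds a nearly best such schedule by budgeted matching. What must be proved is that the restriction costs at most one third of the reward.

### 1.2 Related Work

**Parallel-block construction.** PBC was formulated and studied experimentally in [9]. The non-overlap variant, its matching formulation, and the factor $2/3$ are due to [10], as is the idea of sacrificing a cheapest share of the transactions. The proof there first makes one core gap-free. It then cuts the schedule into segments, distinguishes three types of segment, and realigns transactions one at a time, with a termination argument. We know of no other earlier proof.

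**Scheduling with conflict graphs.** Even et al. [7] minimize the makespan exactly on two machines with lengths in $\{1,2\}$, when every job must be run. Zinder et al. [14] maximize the weight completed by a common deadline on two machines with unit lengths. Non-overlap schedules are batch schedules of capacity two, whose makespan is known to be minimized by weighted matching [3].

**The shifting technique.** Deleting the lightest of several periodic classes is the method of Baker [1] and of Hochbaum and Maass [8]. Our contribution is the observation that, in midpoint order, it applies directly to the transactions and leaves a non-overlap schedule.

**Budgeted matching and sensitivity.** Berger et al. [2] give the approximation scheme used in [10]. Our replacement for it combines two known ideas. The first is that alternating paths can be switched independently, each changing at most two covered vertices; see Kobayashi [11] and Lassota and Ligthart [13]. The second is to order bounded changes so that their partial sums stay small, as in Lambert [12] and in the Steinitz-lemma method of Eisenbrand and Weismantel [6]. Eisenbrand et al. [5] develop related sensitivity bounds for matroids.

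### 1.3 Our Contributions

Both results concern $p=2$ cores and lengths in $\{1,2\}$.

**A Short Proof of the $(2/3-\delta)$-Approximation.** We prove the two-thirds bound from the definitions (Lemma 4) and deduce the theorem of [10] (Theorem 5). The only external result is the subroutine that their algorithm itself calls.

**A $2/3$-Approximation from Ordinary Matching.** We solve the non-overlap variant exactly in polynomial time (Theorem 8). This is a strengthening, and the proof of Theorem 5 does not need it.

| Ratio | Proof of the two-thirds bound | Subroutine | Reference |
|---|---|---|---|
| $2/3-\delta$ | Normal form, segments, three cases, realignment | Budgeted matching | [10, Theorem 19] |
| $2/3-\delta$ | Delete every third transaction | Budgeted matching | Theorem 5 |
| $2/3$ | Delete every third transaction | Weighted matching | Theorem 8 |

**Table 1** Polynomial-time guarantees for PBC with two cores and lengths in $\{1,2\}$.

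### 1.4 Organization of the Paper

Section 2 fixes the model. Section 3 contains the complete proof of the main theorem. Section 4 gives the exact algorithm for the non-overlap variant, and Section 5 lists what remains open.

## 2 Preliminaries

**Transactions.** The mempool is a set $\mathit{Mpool}$ of $n$ transactions. A transaction $\tau$ has a length $\tau.t$ and a rational reward $\tau.reward\ge 0$. We write $T.reward$ for the total reward of a set $T$.

**Conflicts.** Two transactions *conflict* when one writes a state key that the other reads or writes. Otherwise they are *compatible*. We use only the resulting symmetric relation.

**Schedules and the PBC problem.**

▶ **Definition 1** (Schedule). *A schedule of $T\subseteq \mathit{Mpool}$ gives each $\tau\in T$ a core and a real start time $\tau.s\ge0$, so that $\tau$ runs during $[\tau.s,\ \tau.s+\tau.t)$. Two transactions* overlap *if their intervals intersect. The schedule is* feasible for budget $B$ *if all intervals lie in $[0,B)$ and any two overlapping transactions are compatible and on different cores.*

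▶ **Problem 2** (PBC with $p=2$ and $\tau.t\in\{1,2\}$).
**Input:** *a mempool with lengths in $\{1,2\}$ and an integer budget $B\ge1$, with numbers written in binary.*
**Output:** *a set $T\subseteq\mathit{Mpool}$ and a two-core schedule of $T$ that is feasible for $B$.*
**Objective:** *maximize $T.reward$.*

We denote the optimal value by $OPT$.

## 3 $(\frac23-\delta)$-Approximation for $p=2$, $\tau.t\in\{1,2\}$

Sections 3.1 and 3.2 recall the algorithm of [10]. Section 3.3 gives the new analysis.

### 3.1 The Non-Overlap Variant

A *round* consists of one transaction or two compatible transactions. Its length is that of its longest member. A *non-overlap schedule* is a family of disjoint rounds, and its length is the sum of their lengths. If this sum is at most $B$, running the rounds one after another solves Problem 2 feasibly. Let $OPT_{\mathrm{non}}$ be the largest reward of a non-overlap schedule of length at most $B$.

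**Rounds as edges.** Let $H$ be the graph with two vertices $\tau,\tau'$ for each transaction $\tau$, and with one edge for each possible round. The edge $\tau\tau'$ represents $\tau$ running alone, and an edge $\tau_1\tau_2$ represents a compatible pair. The cost $w(e)$ of an edge is the length of its round, and the profit $c(e)$ is the reward of its round.

Non-overlap schedules are then exactly the matchings $M$ of $H$. Such a schedule has length $w(M)$ and reward $c(M)$, and it executes $\tau$ exactly when $M$ covers the vertex $\tau$.

### 3.2 Computing the Non-Overlap Solution

▶ **Theorem 3** (Berger et al. [2]). *For every fixed $\epsilon>0$ there is a deterministic polynomial-time algorithm with the following guarantee. Given a graph with nonnegative edge profits and costs, and a budget $B$, it returns a matching of cost at most $B$ whose profit is at least $1-\epsilon$ times that of any such matching.*

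The algorithm of [10] applies Theorem 3 to $H$ with some $\epsilon\le\frac32\delta$ and runs the resulting rounds in sequence.

### 3.3 Bounding the Loss

▶ **Lemma 4.** *Every instance of Problem 2 satisfies $OPT_{\mathrm{non}}\ge\frac23\,OPT$.*

**Proof.** Take an optimal schedule and round all start times down to integers. It stays feasible, because $s+t\le s'$ implies $\lfloor s\rfloor+t\le\lfloor s'\rfloor$ for integer $t$. Number its transactions $\tau_1,\dots,\tau_k$ by nondecreasing midpoint $\tau.s+\tau.t/2$, breaking ties arbitrarily.

For an integer $x$, a transaction runs in the slot $[x,x+1)$ if and only if its midpoint lies in $[x,x+1]$. Indeed, both conditions say that $\tau.s=x$ for length 1, and that $\tau.s\in\{x-1,x\}$ for length 2. So the transactions running in a slot have consecutive indices, and there are at most two of them. Hence **$\tau_i$ can overlap only $\tau_{i-1}$ and $\tau_{i+1}$.**

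Split the transactions into three classes by index modulo 3, and delete a class of least reward. At least $\frac23\,OPT$ remains. No three consecutive indices survive, so each survivor overlaps at most one other survivor.

Make each overlapping pair of survivors a round, which is allowed since overlapping transactions are compatible. Make every other survivor a round by itself. Members of different rounds do not overlap, so choosing a longest member of each round gives disjoint intervals in $[0,B)$. The round lengths therefore sum to at most $B$. ◀

▶ **Theorem 5** (Theorem 19 of [10]). *For every fixed $\delta>0$, the algorithm of Section 3.2 is a deterministic polynomial-time $(\frac23-\delta)$-approximation for PBC with two cores and lengths in $\{1,2\}$.*

**Proof.** The graph $H$ has polynomial size. By Theorem 3 and Lemma 4, the output is feasible and has reward at least
$$(1-\epsilon)\,OPT_{\mathrm{non}}\ \ge\ \tfrac23(1-\epsilon)\,OPT\ \ge\ \left(\tfrac23-\delta\right)OPT. \qquad ◀$$

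▶ **Remark 6.** The constant in Lemma 4 cannot be improved, as the 2-vs-$(1+1)$ pattern of [10] shows. Take $B=2$ and three mutually compatible transactions of reward 1 and lengths $2,1,1$. Then $OPT=3$. Running all three in rounds requires a round of length 2 and at least one more round, so $OPT_{\mathrm{non}}=2$.

## 4 $\frac23$-Approximation for $p=2$, $\tau.t\in\{1,2\}$

We now dispense with Theorem 3. The only result we cite is that a maximum-weight matching in a graph can be found in polynomial time [4].

For a set $T$ of transactions, let $\ell(T)$ be the least length of a non-overlap schedule that executes exactly $T$. Pairing $\tau_1$ with $\tau_2$ saves $\min\{\tau_1.t,\tau_2.t\}$ compared with running them separately. So $\ell(T)$, and a schedule attaining it, are found by one maximum-weight matching on the compatible pairs of $T$, with these savings as weights (cf. [3]).

Call $T$ *$b$-optimal* if it has maximum reward subject to $\ell(T)\le b$. The algorithm raises the budget one unit at a time and searches near its previous answer. We write $\triangle$ for symmetric difference.

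**Algorithm 1** Exact algorithm for the non-overlap variant

1. Set $A_0\leftarrow\emptyset$ and $R\leftarrow\min\{B,2n\}$.
2. For $b=1,\dots,R$, let $A_b$ be a set of maximum reward among all $T\subseteq\mathit{Mpool}$ with $|T\triangle A_{b-1}|\le14$ and $\ell(T)\le b$.
3. **Output:** a shortest non-overlap schedule of $A_R$.

▶ **Lemma 7.** *Suppose all lengths are in $\{1,2\}$, and let $b\ge0$ be an integer. If $A$ is $b$-optimal, then some $(b+1)$-optimal set differs from $A$ in at most 14 transactions.*

**Proof.** Assume that $A$ is not itself $(b+1)$-optimal. Let $M$ be a shortest non-overlap schedule of $A$, viewed as a matching of $H$. Among the matchings of maximum reward with length at most $b+1$, choose $N$ to minimize $|M\triangle N|$. Since $c(N)>c(M)$, the transactions of $N$ do not fit in budget $b$. Thus $w(N)=b+1$, and $N$ is also a shortest schedule of its own transactions.

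The components of $M\triangle N$ are alternating paths and cycles. Switching a component changes which vertices are covered only at the ends of a path, so it adds or removes at most two transactions in total. It therefore suffices to show that there are at most seven components.

For a union $U$ of components, put $d(U)=w(U\cap N)-w(U\cap M)$. Then $M\triangle U$ and $N\triangle U$ are matchings of lengths $w(M)+d(U)$ and $w(N)-d(U)$, and their rewards sum to $c(M)+c(N)$. The values of $d$ on the components sum to $D=b+1-w(M)\ge1$.

**(i) Every component $C$ has $|d(C)|\le4$.** From $M\triangle C$, drop the transactions outside $A$, and append the at most two missing members of $A$ as single rounds. This schedules $A$ in length at most $w(M)+d(C)+4$. As $M$ is shortest, $d(C)\ge-4$. The same argument for $N$ gives $d(C)\le4$.

**(ii) No nonempty union $U$ of components has $0\le d(U)<D$.** Otherwise $M\triangle U$ has length at most $b$, and so has reward at most $c(M)$. Then $N\triangle U$ has reward at least $c(N)$ and length at most $b+1$. It is also closer to $M$ than $N$ is, which contradicts the choice of $N$.

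**Counting the components.** List the components one at a time, keeping the running sum $\sigma$ of their $d$-values, initially 0. While components remain, proceed as follows.

- If $\sigma\le0$, the remaining values sum to $D-\sigma>0$. Take a component with $d>0$.
- If $\sigma>0$, then $\sigma\ge D$ by (ii), so the remaining values sum to at most 0. Take a component with $d\le0$.

By (i), $\sigma$ stays in $\{-3,\dots,4\}$. By (ii), it never repeats a value, since the components listed in between would have $d$-sum 0. So $\sigma$ takes at most eight values, including the initial one, and there are at most seven components. ◀

▶ **Theorem 8.** *For two cores and lengths in $\{1,2\}$, Algorithm 1 finds a non-overlap schedule of length at most $B$ and reward $OPT_{\mathrm{non}}$ in polynomial time. It is therefore a $\frac23$-approximation for Problem 2.*

**Proof.** **Running time.** There are at most $2n$ iterations. Each examines $O(n^{14})$ sets and computes one weighted matching per set.

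**Approximation ratio.** The empty set is 0-optimal, so by Lemma 7 and induction every $A_b$ is $b$-optimal. No non-overlap schedule is longer than $2n$, so $A_R$ is $B$-optimal. Lemma 4 gives $A_R.reward=OPT_{\mathrm{non}}\ge\frac23\,OPT$. ◀

## 5 Conclusions and Future Work

With two cores and lengths in $\{1,2\}$, only neighbours in midpoint order can overlap once start times are integers. This one fact yields the approximation theorem of [10]. A separate exchange argument solves the non-overlap variant exactly and gives the ratio $2/3$.

**Future work.** First, Algorithm 1 is of theoretical interest only, and we have not tried to optimize the constant 14. Second, Remark 6 limits only algorithms that output non-overlap schedules. It does not determine the approximability or the exact complexity of Problem 2. Third, a transaction of length 3 can run in a slot that does not contain its midpoint, so longer transactions need a different argument.
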